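# On multipliers and efficient schedules in vector fractional continuous-time programming: sharp exponents for analytic affine-quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector fractional continuous-time programs with convex numerators and phase constraints and concave denominators. All data have degree at most two in the decision variable and are analytic in time. The feasible sets are uniformly bounded, the integrated numerators are nonnegative, and the integrated denominators are bounded away from zero. Suppose that at most $r$ constraints are nonaffine. Put $N=3^r$, or $N=2\cdot3^{r-1}$ if $r\ge1$ and all numerators and denominators are affine. We prove that every efficient value is attained by a schedule that is piecewise Hölder continuous with exponent $1/N$. Under the almost-everywhere Slater condition, a properly efficient solution with a multiplier in $L_N$ also has a bounded multiplier. Both exponents are sharp. They do not depend on the numbers of variables, objectives or affine constraints. We also determine all possible orders of blow-up of the smallest multiplier. They are the positive rationals whose denominators divide certain products of a power of two and Mersenne numbers. The main tool is a dimension-free theorem on Puiseux expansions of solutions of convex quadratically constrained programs.

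2020 *Mathematics Subject Classification:* 90C29, 90C31, 90C32, 90C46, 14P10.

*Key words and phrases:* continuous-time programming, mixed affine structure, Lagrange multipliers, Hölder continuity, Puiseux series.

## 1. Introduction

In vector fractional continuous-time programming, several ratios of integrals are minimized over schedules that obey constraints at almost every instant [1, 2]. The optimality conditions attach a function of time to each constraint. These multipliers are bounded under regularity conditions that hold uniformly in time; see [3] for scalar problems. Jović [1] recently considered a Slater condition that need not be uniform. He also singled out the *mixed-affine* models, in which affine and nonaffine constraints are treated separately.

For analytic data, such problems lead to one-parameter families of finite-dimensional programs. Linear programs do not produce fractional powers of the parameter [4], and piecewise analytic solutions are known for separated continuous linear programs [5]. Polynomial problems have solutions given by Puiseux series, an observation used systematically by Bewley and Kohlberg [6].

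The general bounds for the exponents of these series depend on the dimension. For example, the algebraic degree of a generic quadratic program with $n$ variables and $r$ active quadratic constraints is $2^r\binom nr$ [7]. The Hölder exponents for parametric polynomial systems in [8] and the ramification bounds for central paths in [9] also depend on $n$. Exponents independent of $n$ appear in the error bound of Wang and Pang [10] for a fixed convex quadratic system, where they have the form $2^{-d}$. Explicit exponents for a single ball constraint are obtained in [11, 12]. We know of no earlier dimension-free bound on the Puiseux denominators when there are several quadratic constraints and all their coefficients vary.

### 1.1. Motivation

Quadratic constraints describe power and load limits, and the operating region they leave may shrink to a point at some instant. This happens in Examples 3.2–3.4 of [1], which contain the constraint $\|z\|^2\le\tau^2/16$. The multipliers there are bounded because the gradient of the scalarized objective vanishes at the same instant.

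**Example 1.1 (A collapsing operating region).** On $[0,1]$ let
$$h_1=z-\tfrac{\tau}{2},\qquad h_2=z^2-\tfrac{\tau^2}{16},\qquad g_j=2+\tau,\qquad f_j=j(2+\tau)+z+\tfrac{\tau}{4}\quad(j=1,2).$$
The schedule $\hat z(\tau)=-\tau/4$ minimizes both ratios $\int f_j/\int g_j$ subject to $h_1,h_2\le0$. The schedule $z=0$ is strictly feasible for $\tau>0$. The Karush–Kuhn–Tucker (KKT) conditions force $v_1=0$ and $v_2(\tau)=2/\tau$.

The regularity condition (RC) of [1] holds here, because for large $|z|$ the function $h_2$ exceeds the other, affine, functions entering that condition. Hence the boundedness of multipliers asserted in [1, Theorem 3.1] needs a further hypothesis. No result of [1] is used below.

The example raises a question about mixed-affine models. *Which singularities can a given number of nonaffine constraints create in the multipliers and in the efficient schedules?*

**Our contribution.** We answer this question for convex affine-quadratic models with analytic coefficients, under the boundedness and sign assumptions (A2) below. The results on multipliers concern properly efficient solutions and assume the Slater condition of [1].

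With at most $r$ nonaffine constraints, the smallest multiplier can blow up like $|\tau-\tau_0|^{-\alpha}$, $\alpha>0$, if and only if $\alpha$ is rational and its denominator divides a number
$$2^a\prod_{l=1}^{L}\bigl(2^{s_l+1}-1\bigr),\qquad a,s_l\in\mathbb Z_{\ge0},\qquad a+s_1+\dots+s_L\le r. \tag{1.1}$$
For affine numerators and denominators and $r\ge1$, the same holds with the extra requirement $a\ge1$. In that case three quadratic constraints can produce $\tau^{-1/7}$ and $\tau^{-1/18}$, but they cannot produce $\tau^{-1/5}$ in any dimension.

The largest possible denominator is $N=3^r$ in general and $N=2\cdot3^{r-1}$ in the affine case. It is the exact integrability exponent that forces the existence of a bounded multiplier. Its reciprocal is the best piecewise Hölder exponent with which every efficient value can be attained. The natural guess $2^{-r}$, suggested by repeated square roots, is therefore wrong.

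Section 2 fixes the setting. Section 3 contains the key lemma and the regularity theorems. Section 4 shows that every permitted exponent occurs.

## 2. Preliminaries

Let $\Delta=[0,T]$, $J=\{1,\dots,k\}$ and $I=\{1,\dots,m\}$. We consider the problem
$$\text{(VFCTP)}\qquad \min_{z(\cdot)\in\Omega_P}\left(\frac{\int_\Delta f_1(\tau,z(\tau))\,d\tau}{\int_\Delta g_1(\tau,z(\tau))\,d\tau},\dots,\frac{\int_\Delta f_k(\tau,z(\tau))\,d\tau}{\int_\Delta g_k(\tau,z(\tau))\,d\tau}\right),$$
where
$$Z(\tau)=\{z\in\mathbb R^n: h_i(\tau,z)\le0,\ i\in I\},\qquad \Omega_P=\{z(\cdot)\in L_\infty(\Delta;\mathbb R^n): z(\tau)\in Z(\tau)\text{ a.e.}\}.$$
Elements of $\Omega_P$ are called *schedules*, and the $j$th ratio is denoted by $R_j(z)$. Vector inequalities are componentwise, a prime denotes transposition, and $|v|_1=\sum_i|v_i|$. A *quadratic* is a polynomial of degree at most two. Our assumptions are the following.

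**(A1)** The functions $f_j$, $-g_j$ and $h_i$ are convex quadratics in $z$ for every $\tau\in\Delta$. Their coefficients are real-analytic in a neighbourhood of $\Delta$.

**(A2)** For a.e. $\tau$, the set $Z(\tau)$ is nonempty and lies in a fixed ball. On $\Omega_P$, the integrals $\int_\Delta f_j$ are nonnegative and the integrals $\int_\Delta g_j$ are bounded below by a positive constant.

**Remark 2.1 (Mixed affine structure).** From now on, $r$ is any integer such that, for every $\tau$, the Hessians $\nabla_z^2h_i(\tau)$ span a space of dimension at most $r$. The number of nonaffine constraints is always a valid choice, but $r$ may be much smaller. Any number of ball constraints gives $r=1$. So does a nonsmooth constraint of the form "convex quadratic plus a maximum of affine functions", once it is split into its pieces. We speak of *affine objectives* when all $f_j$ and $g_j$ are affine in $z$.

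**Definition 2.1.** A schedule $\hat z$ is *efficient* if $z\in\Omega_P$ and $R(z)\le R(\hat z)$ imply $R(z)=R(\hat z)$. It is *properly efficient* [13] if, in addition, there is $M>0$ with the following property. Whenever $z\in\Omega_P$ and $R_i(z)<R_i(\hat z)$, some $j$ satisfies $R_i(\hat z)-R_i(z)\le M(R_j(z)-R_j(\hat z))$.

Given $\hat z$, we write
$$\hat w=R(\hat z),\qquad \phi_j=f_j-\hat w_jg_j,\qquad \Phi(z)=\int_\Delta\phi(\tau,z(\tau))\,d\tau .$$
Each $\phi_j$ is convex in $z$, and $\Phi_j(z)=(R_j(z)-\hat w_j)\int_\Delta g_j$. Let $\Lambda^+$ be the set of vectors in $\mathbb R^k$ with positive entries summing to one.

**Definition 2.2.** A *multiplier pair* for $\hat z$ consists of $\lambda\in\Lambda^+$ and a measurable $v:\Delta\to\mathbb R^m_+$ such that, for a.e. $\tau$,
$$v(\tau)'h(\tau,\hat z(\tau))=0,\qquad \sum_{j\in J}\lambda_j\nabla_z\phi_j(\tau,\hat z(\tau))+\sum_{i\in I}v_i(\tau)\nabla_zh_i(\tau,\hat z(\tau))=0. \tag{2.1}$$

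For $v\in L_\infty$, convexity makes (2.1) equivalent to $(\hat z,\lambda,v)$ being a KKT saddle point in the sense of [1, Definition 3.1].

**Constraint qualification (SQ).** There is $s(\cdot)\in L_\infty(\Delta;\mathbb R^n)$ with $h_i(\tau,s(\tau))<0$ for all $i\in I$ and a.e. $\tau$.

**Definition 2.3.** Let $\mathcal N_r$ be the set of positive divisors of the numbers (1.1). For $r\ge1$, let $\mathcal N_r^A$ be the set of positive divisors of those numbers (1.1) with $a\ge1$. Put $\mathcal N_0^A=\{1\}$.

| $r$ | $\mathcal N_r^A$ | $\mathcal N_r\setminus\mathcal N_r^A$ |
|---|---|---|
| 0 | 1 | none |
| 1 | 1, 2 | 3 |
| 2 | 1, 2, 3, 4, 6 | 7, 9 |
| 3 | 1, 2, 3, 4, 6, 7, 8, 9, 12, 14, 18 | 5, 15, 21, 27 |

These sets increase with $r$. For products of their elements we have
$$\mathcal N_r\mathcal N_s\subset\mathcal N_{r+s};\qquad \mathcal N_r^A\mathcal N_s\subset\mathcal N^A_{r+s}\ \text{ and }\ \mathcal N_{r-1}\subset\mathcal N_r^A\quad(r\ge1). \tag{2.2}$$
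Since $2^{s+1}-1\le3^s$, with equality for $s=1$, we have $\max\mathcal N_r=3^r$ and, for $r\ge1$, $\max\mathcal N_r^A=2\cdot3^{r-1}$. We put
$$\mathcal N=\begin{cases}\mathcal N_r^A&\text{for affine objectives,}\\ \mathcal N_r&\text{otherwise,}\end{cases}\qquad N=\max\mathcal N .$$

**Puiseux series.** For an integer $e\ge1$, let $K_e$ be the field of real series $\sum_{l\ge l_0}c_lt^{l/e}$, $l_0\in\mathbb Z$, that converge for small $t>0$. The union $\mathcal R=\bigcup_eK_e$, ordered by the sign for small $t$, is a real closed field [14]. The least exponent occurring in $x\in\mathcal R$ is denoted by $\operatorname{ord}x$, with $\operatorname{ord}0=\infty$.

Quantifier elimination for real closed fields [15] gives the *transfer principle*. A first-order statement with parameters in $\mathcal R$ that is true in $\mathcal R$ is true in $\mathbb R$, for the values of these parameters, at all small $t>0$. If it is false in $\mathcal R$, it is false at all small $t>0$.

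Substituting $\tau=\tau_0\pm t$ turns the data of (VFCTP) into quadratics over $K_1$. The constraint Hessians then span a space of dimension at most $r$ over $K_1$. By transfer and compactness of $\Delta$, a first-order property of the coefficients that holds for a.e. $\tau$ holds for all but finitely many $\tau$.

**Definition 2.4.** A vector function $u$, defined on $\Delta$ outside a finite set, is *$\mathcal N$-regular* if each one-sided germ $u(\tau_0\pm t)$ within $\Delta$ has all its components in a single field $K_e$ with $e\in\mathcal N$. The number $e$ may depend on $\tau_0$ and on the side.

Such a function is analytic outside a finite set. If it is bounded, each germ is an analytic function of $t^{1/e}$. It is then *piecewise Hölder continuous* with exponent $1/N$: there is a finite partition of $\Delta$ such that $u$ satisfies a Hölder condition with this exponent on the interior of each subinterval.

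## 3. Optimality conditions and regularity

We first work over $\mathcal R$. The following lemma is a version of the classical existence of orthogonal bases for non-archimedean norms [16]. We need the basis to be defined over $K_e$, although the weights are not.

**Lemma 3.1.** *Let $Q_0,\dots,Q_m$ be symmetric positive semidefinite matrices over $K_e$, let $v_0,\dots,v_m\ge0$ belong to $\mathcal R$, and let $Q=\sum_iv_iQ_i$ have rank $n_0$. After a linear change of coordinates over $K_e$, all matrices $v_iQ_i$ vanish outside the leading $n_0\times n_0$ block, and there are rationals $\kappa_1,\dots,\kappa_{n_0}$ such that the real matrices*
$$\bar Q_i=\lim_{t\to0+}\bigl(t^{-\kappa_l-\kappa_p}\,v_i\,(Q_i)_{lp}\bigr)_{l,p\le n_0}$$
*exist and add up to the identity. They are positive semidefinite, and*
$$(\bar Q_i)_{ll}\ne0\ \Longrightarrow\ \operatorname{ord}v_i\equiv2\kappa_l\pmod{\tfrac1e\mathbb Z}. \tag{3.1}$$

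*Proof.* The space $\ker Q=\bigcap_{v_i>0}\ker Q_i$ has a basis over $K_e$. We may therefore assume that $Q$ is positive definite.

For any basis of $K_e^n$, put $\kappa_l=\frac12\operatorname{ord}Q_{ll}$. Since $v_i^2(Q_i)_{lp}^2\le Q_{ll}Q_{pp}$, the limits $\bar Q_i$ exist. They are positive semidefinite and satisfy (3.1).

Let $\bar Q=\sum_i\bar Q_i$. If $\bar Q_{lp}\ne0$, then $(\bar Q_i)_{lp}\ne0$ for some $i$, and hence $(\bar Q_i)_{ll}\ne0$. Both $\kappa_l+\kappa_p$ and $2\kappa_l$ are then congruent to $\operatorname{ord}v_i$. Consequently $\kappa_l\equiv\kappa_p$ modulo $\frac1e\mathbb Z$.

The *defect* $\operatorname{ord}\det Q-2\sum_l\kappa_l$ of a basis is nonnegative. It lies in $\frac1E\mathbb Z$, where $K_E$ is a fixed field containing $K_e$ and all $v_i$. Choose a basis of least defect. Multiply its vectors by powers of $t^{1/e}$ so that congruent numbers $\kappa_l$ become equal; this does not change the defect. Now $\bar Q$ is block diagonal, and $\kappa_l$ is constant on each block.

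Diagonalize each block by a real orthogonal matrix. The determinant of $Q$ is unchanged and no $\kappa_l$ decreases. A zero eigenvalue would increase some $\kappa_l$ and lower the defect. Thus all eigenvalues are positive, and a real rescaling makes $\bar Q$ the identity. □

The next lemma is the main tool of the paper. Its proof shows that every new fractional exponent in a solution must be accounted for by the leading exponents of the multipliers.

**Lemma 3.2.** *Let $q_i(x)=x'Q_ix+b_i'x+c_i$, $0\le i\le m$, be convex quadratics over $K_e$, with $Q_i$ symmetric. Suppose that $z\in\mathcal R^n$, $v_0\in\{0,1\}$ and nonnegative $v_1,\dots,v_m\in\mathcal R$ satisfy*
$$\sum_{i=0}^mv_i\nabla q_i(z)=0,\qquad v_iq_i(z)=0\quad(1\le i\le m). \tag{3.2}$$
*Put $Q=\sum_{i=0}^m v_iQ_i$ and $\rho=\dim\operatorname{span}\{Q_i:i\ge1,\ v_i>0\}$. Then*
$$z\in K_{ed}^n+\ker Q\quad\text{for some }d\in\mathcal N_\rho .$$
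*If $v_0Q_0=0$, one can take $d\in\mathcal N_\rho^A$.*

*Proof.* We may assume that $Q\ne0$. We use the coordinates of Lemma 3.1. The elements of the group $G=\mathbb Q/\frac1e\mathbb Z$ will be called classes.

**Step 1 (Dominant indices).** Call $i$ *dominant* if $\operatorname{ord}(v_i\,x'Q_ix)=\operatorname{ord}(x'Qx)<\infty$ for some $x\in\mathcal R^n$. This notion depends neither on the coordinates nor on $e$.

For $x\notin\ker Q$ we can write $x_l=t^{\eta-\kappa_l}(\xi_l+o(1))$, $l\le n_0$, with $\eta\in\mathbb Q$ and a real vector $\xi\ne0$. Then
$$x'Qx=t^{2\eta}(\xi'\xi+o(1)),\qquad v_i\,x'Q_ix=t^{2\eta}(\xi'\bar Q_i\xi+o(1)).$$
Hence $i$ is dominant exactly when $\bar Q_i\ne0$.

Let $C_e\subset G$ be the set of classes of $\operatorname{ord}v_i$ for the dominant indices $i\ge1$. Choose one such index for each class. By (3.1), the corresponding matrices $\bar Q_i$ have nonzero diagonals with disjoint supports, so they are linearly independent. The corresponding $Q_i$ are then independent as well, because a minor with a nonzero limit is nonzero. Therefore
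$$|C_e|\le\rho. \tag{3.3}$$
For every $l\le n_0$, some $(\bar Q_i)_{ll}$ is nonzero. Since $v_0\in\{0,1\}$, (3.1) also gives:
$$\text{the class of }2\kappa_l\text{ belongs to }C_e\text{ if it is nonzero or if }v_0Q_0=0. \tag{3.4}$$

**Step 2 (A balance equation).** For $x\in\mathcal R$ and $\gamma\in G$, let $[x]_\gamma$ be the sum of the terms of $x$ whose exponents lie in $\gamma$. This operation is $K_e$-linear, and we apply it entrywise to vectors and matrices. Translating the origin by $[z]_0\in K_e^n$, we may assume that $[z]_0=0$.

Suppose that $z\notin K_e^n+\ker Q$. Put $\varepsilon=\operatorname{ord}(z'Qz)$ and $\delta_l=\varepsilon/2-\kappa_l$. As in Step 1,
$$z_l=t^{\delta_l}(\zeta_l+o(1))\quad(l\le n_0),\qquad \zeta\in\mathbb R^{n_0}\setminus\{0\}.$$
Write $\sum_iv_iq_i(x)=x'Qx+b'x+c$. By (3.2), $b=-2Qz$. Thus $b_l=0$ for $l>n_0$, while for distinct $l,p\le n_0$,
$$Q_{ll}=t^{\varepsilon-2\delta_l}(1+o(1)),\qquad Q_{lp}=o(t^{\varepsilon-\delta_l-\delta_p}),\qquad b_l=t^{\varepsilon-\delta_l}(-2\zeta_l+o(1)). \tag{3.5}$$

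Let $\gamma\ne0$. Then $[v_0]_\gamma=0$, and $[v_i]_\gamma\ne0$ implies $q_i(z)=0$. Hence
$$0=\sum_{i=0}^m[v_i]_\gamma\,q_i(z)=z'[Q]_\gamma z+[b]_\gamma'z+[c]_\gamma. \tag{3.6}$$
We use $\varepsilon$ also for its class, and define
$$\omega(\delta)=\sum_{l:\ \delta_l\in\delta}\zeta_l^2\qquad(\delta\in G).$$
This function is nonnegative, finitely supported and not identically zero. Moreover, $\omega(0)=0$ because $[z]_0=0$.

For $\delta\in G\setminus\{0,\varepsilon\}$, take $\gamma=\varepsilon-\delta$ in (3.6) and read off the coefficient of $t^\varepsilon$. The term $[c]_\gamma$ contributes nothing, since $\gamma\ne\varepsilon$. By (3.5), the quadratic term contributes $\zeta_l^2$ for each $l$ with $2\delta_l\in\delta$. The linear term contributes $-2\zeta_l^2$ for each $l$ with $\delta_l\in\delta$. We obtain
$$2\,\omega(\delta)=\sum_{\theta\in G:\ 2\theta=\delta}\omega(\theta)\qquad\text{for all }\delta\in G\setminus\{0,\varepsilon\}. \tag{3.7}$$

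**Step 3 (The doubling orbit).** If $\omega(\varepsilon)=0$, summing (3.7) gives $2\sum_G\omega\le\sum_G\omega$, which is impossible. Thus $\omega(\varepsilon)>0$, and in particular $\varepsilon\ne0$ in $G$.

Let $\varepsilon,2\varepsilon,\dots,2^s\varepsilon$ be the distinct elements of the orbit of $\varepsilon$ under doubling. Then $s\ge1$, and only the last element can be zero. By (3.7) and induction, $\omega$ is positive at every nonzero element of the orbit.

If $\omega(\delta)>0$, then $\varepsilon-2\delta$ is the class of some $2\kappa_l$. Taking $\delta=2^{j-1}\varepsilon$ and using (3.4), we find $s$ distinct nonzero classes
$$(1-2^j)\varepsilon\in C_e,\qquad j=1,\dots,s. \tag{3.8}$$

Let $d_1$ be the order of $\varepsilon$ in $G$. We have $2^{s+1}\varepsilon=2^a\varepsilon$ for some $0\le a\le s$. Hence $d_1$ divides $2^a(2^{s-a+1}-1)$, and so $d_1\in\mathcal N_s$. We record two refinements.

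* If $d_1$ is even, then $a\ge1$ and $d_1\in\mathcal N_s^A$.
* If $d_1$ is odd, doubling permutes the orbit, so $2^{s+1}\varepsilon=\varepsilon$ and $2^s\varepsilon\ne0$. If also $v_0Q_0=0$, the choice $\delta=2^s\varepsilon$ and (3.4) give $0\in C_e$.

**Step 4 (Iteration).** Regard the $q_i$ as quadratics over $K_{ed_1}$. The dominant indices do not change, and the classes (3.8) become zero. Therefore
$$|C_{ed_1}\setminus\{0\}|\le|C_e\setminus\{0\}|-s.$$
If $z\notin K_{ed_1}^n+\ker Q$, repeat the argument over $K_{ed_1}$, and continue in this way. The successive values of $s$ are positive and add up to at most $|C_e\setminus\{0\}|$. The process therefore stops with $z\in K_{ed}^n+\ker Q$, where $d=d_1d_2\cdots$. By (2.2) and (3.3), $d\in\mathcal N_\rho$.

Finally, let $v_0Q_0=0$. If no extension was needed, then $d=1$. If $d_1$ is even, then $d\in\mathcal N_s^A\mathcal N_{\rho-s}$. If $d_1$ is odd, then $|C_e\setminus\{0\}|\le\rho-1$, so $d\in\mathcal N_{\rho-1}$. In each case $d\in\mathcal N_\rho^A$. □

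We can now treat parametric programs, with no constraint qualification. Lexicographic minimization means minimizing the listed functions one after another.

**Theorem 3.1 (Dimension-free Puiseux expansions).** *Let $\psi_1,\dots,\psi_p$ and $q_1,\dots,q_m$ be convex quadratics over $K_e$. Suppose that the Hessians of the $q_i$ span a space of dimension at most $r$. If $z$ is the unique lexicographic minimizer of $(\psi_1,\dots,\psi_p)$ on $\{x\in\mathcal R^n:q_i(x)\le0,\ 1\le i\le m\}$, then $z\in K_{ed}^n$ for some $d\in\mathcal N_r$. If all $\psi_\nu$ are affine, one can take $d\in\mathcal N_r^A$.*

*Proof.* We use induction on $n$, for all $e$ and $r$ simultaneously. The case $n=0$ is trivial.

Delete all constant objectives and constraints, and let $q_0$ be the first remaining objective. If none remains, $z$ is the only feasible point, and we put $q_0(x)=x_1$. In both cases $z$ minimizes $q_0$ on the feasible set. The Fritz John theorem holds over $\mathcal R$ by transfer. It gives a nonzero vector $(v_0,\dots,v_m)\ge0$ that satisfies (3.2), and we normalize it so that $v_0\in\{0,1\}$. Define $Q$ and $\rho$ as in Lemma 3.2.

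Suppose that $Q=0$. Every $q_i$ with $v_i>0$ is then affine and nonconstant, so (3.2) forces $v_i>0$ for some $i\ge1$. The point $z$ lies on the hyperplane $q_i=0$, which is defined over $K_e$. Restrict the problem to this hyperplane and apply the induction hypothesis.

Suppose that $Q\ne0$. By Lemma 3.2, the proper affine subspace $z+\ker Q$ is defined over $K_{ed_1}$ for some $d_1\in\mathcal N_\rho$. Every $Q_i$ with $v_i>0$ vanishes on $\ker Q$. Hence the Hessians of the constraints restricted to this subspace span a space of dimension at most $r-\rho$. By induction, $z\in K_{ed_1d_2}^n$ with $d_2\in\mathcal N_{r-\rho}$. If the objectives are affine, then $\rho\ge1$ and we may take $d_1\in\mathcal N_\rho^A$. Both assertions follow from (2.2). □

**Corollary 3.1.** *Assume* (A1) *and* (A2), *fix $\hat z\in\Omega_P$, and let $\lambda^1,\dots,\lambda^p\in\mathbb R^k_+$. Let $z(\tau)$ be the lexicographic minimizer on $Z(\tau)$ of*
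$$x\mapsto\bigl((\lambda^1)'\phi(\tau,x),\dots,(\lambda^p)'\phi(\tau,x),\,x_1,\dots,x_n\bigr).$$
*Then $z(\cdot)$ is a bounded $\mathcal N$-regular schedule.*

*Proof.* For all but finitely many $\tau$, the set $Z(\tau)$ is nonempty, closed and contained in a fixed ball. For these $\tau$ the minimizer exists, and the last $n$ objectives make it unique. By transfer, the problem obtained by substituting $\tau=\tau_0\pm t$ has a unique lexicographic minimizer in $\mathcal R^n$, and this minimizer is the germ $z(\tau_0\pm t)$. Apply Theorem 3.1 with $e=1$. □

### 3.1. Efficient schedules and their multipliers

An individual efficient schedule may be merely measurable, as in the grinding model of [1], where every schedule is efficient. The appropriate question is how regularly a given efficient value can be attained.

**Theorem 3.2 (Regular efficient schedules).** *Assume* (A1) *and* (A2), *and let $\hat z$ be efficient. Then $R(\hat z)=R(z^*)$ for a schedule $z^*$ that is a finite convex combination of bounded $\mathcal N$-regular schedules. In particular, $z^*$ is piecewise Hölder continuous with exponent $1/N$.*

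*Proof.* **Step 1 (Reduction to extreme points).** The set $\Omega_P$ is convex and weakly compact in $L_2$. Each $\Phi_j$ is convex and continuous on $L_2$, hence weakly lower semicontinuous. Therefore
$$Y=\Phi(\Omega_P)+\mathbb R^k_+$$
is closed, convex and bounded below, with recession cone $\mathbb R^k_+$. It contains $0=\Phi(\hat z)$.

A closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points [17, Theorem 18.5]. Thus some convex combination of extreme points of $Y$ satisfies $\sum_\mu\theta_\mu y^\mu\le0$.

Suppose that $y^\mu=\Phi(z^\mu)$ for bounded $\mathcal N$-regular schedules $z^\mu$. Then $z^*=\sum_\mu\theta_\mu z^\mu$ satisfies $\Phi(z^*)\le0$, that is, $R(z^*)\le R(\hat z)$. Efficiency gives equality. It remains to represent an arbitrary extreme point $y$ in this way.

**Step 2 (Nonnegative weights).** Put $Y_0=Y$. As long as $Y_{\nu-1}\ne\{y\}$, the point $y$ lies on the relative boundary of $Y_{\nu-1}$. Choose a linear functional $\lambda^\nu$ that is nonconstant on $Y_{\nu-1}$ and minimized there at $y$. Let $Y_\nu$ be its set of minimizers. The dimension drops at each step, so $Y_p=\{y\}$ for some $p\le k$.

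We can arrange inductively that $\lambda^\nu\ge0$. If the $j$th entries of $\lambda^1,\dots,\lambda^{\nu-1}$ all vanish, the $j$th unit vector is a recession direction of $Y_{\nu-1}$, and so $\lambda^\nu_j\ge0$. The other entries become nonnegative after adding a large multiple of $\lambda^1+\dots+\lambda^{\nu-1}$, which is constant on $Y_{\nu-1}$.

**Step 3 (Pointwise minimization).** Let $z$ be the schedule given by Corollary 3.1 for these weights. For every $u\in\Omega_P$, the vector with entries $(\lambda^\nu)'[\phi(\tau,u(\tau))-\phi(\tau,z(\tau))]$ is lexicographically nonnegative a.e. The same is then true of its integral. Since the weights are nonnegative, $\Phi(z)$ minimizes $(\lambda^1,\dots,\lambda^p)$ lexicographically on $Y$. Hence $\Phi(z)=y$. □

**Theorem 3.3 (The smallest multiplier).** *Assume* (A1), (A2) *and* (SQ), *and let $\hat z$ be properly efficient. Then $\hat z$ has a multiplier pair. For every $\lambda$ occurring in such a pair, there is a multiplier pair $(\lambda,\hat v)$ with the following properties.*

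1. *The function $\hat v$ is $\mathcal N$-regular, and $|\hat v(\tau)|_1\le|v(\tau)|_1$ a.e. for every multiplier pair $(\lambda,v)$.*
2. *If $\hat v$ is unbounded on one side of $\tau_0$, then $|\hat v(\tau)|_1\sim C|\tau-\tau_0|^{-\alpha}$ on that side, where $C>0$ and $\alpha$ is a positive rational with denominator in $\mathcal N$.*
3. *If some multiplier pair $(\lambda,v)$ has $v\in L_N(\Delta;\mathbb R^m)$, then $\hat v\in L_\infty(\Delta;\mathbb R^m)$, and $(\hat z,\lambda,\hat v)$ is a KKT saddle point.*

*Proof.* For $\lambda\in\Lambda^+$, let $z^\lambda$ be the schedule given by Corollary 3.1 for the single weight $\lambda$.

**Step 1 (Scalarization).** The integrals $\int_\Delta g_j$ lie between two positive constants on $\Omega_P$. Proper efficiency of $\hat z$ therefore implies that $0$ is a properly efficient point of the convex set $Y$ from the preceding proof. By Geoffrion's theorem [13], such a point minimizes a linear functional with positive coefficients. Thus $\lambda'\Phi(z)\ge\lambda'\Phi(\hat z)$ on $\Omega_P$ for some $\lambda\in\Lambda^+$. Comparison with $z^\lambda$ gives
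$$\hat z(\tau)\text{ minimizes }\lambda'\phi(\tau,\cdot)\text{ on }Z(\tau)\quad\text{for a.e. }\tau. \tag{3.9}$$
By convexity, (3.9) also holds for every $\lambda$ that occurs in a multiplier pair. Fix any $\lambda\in\Lambda^+$ satisfying (3.9).

**Step 2 (Selection of the multiplier).** Let $\mathcal M(\tau)\subset\mathbb R^m_+$ be the set of KKT multipliers of the convex program in (3.9). This set is the same at every minimizer, and it is nonempty under Slater's condition [17, Section 28]. By (SQ), it is nonempty for all but finitely many $\tau$.

Let $\hat v(\tau)$ be the lexicographic minimizer of $(\sum_iv_i,v_1,\dots,v_m)$ on $\mathcal M(\tau)$. Consider one side of a point $\tau_0$, and choose $e\in\mathcal N$ with $z^\lambda(\tau_0\pm t)\in K_e^n$. Written at $z^\lambda$, the conditions defining $\mathcal M(\tau_0\pm t)$ are affine in $v$, with coefficients in $K_e$. Transfer and Theorem 3.1 with $r=0$ give $\hat v(\tau_0\pm t)\in K_e^m$.

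Thus $\hat v$ is $\mathcal N$-regular, and $(\lambda,\hat v)$ is a multiplier pair by (3.9). Every other pair $(\lambda,v)$ has $v(\tau)\in\mathcal M(\tau)$ a.e. This proves (1), and (2) follows by taking leading terms.

**Step 3 (Integrability).** An exponent in (2) satisfies $\alpha\ge1/N$. In that case $|\hat v|_1^N$ is not integrable near $\tau_0$, and by (1) neither is $|v|_1^N$. So if $v\in L_N$, all one-sided germs of $\hat v$ are bounded. Compactness of $\Delta$ gives (3). □

The next example shows an exponent below $2^{-r}$ in a small model with affine objectives.

**Example 3.1.** Let $\Delta=[0,1]$, $z=(u,x,y)$, $g_j=1$, $f_j=2-u-\tau x$ and
$$h_1=u^2+\tau y^2-\tau,\qquad h_2=x^2-y.$$
Assumptions (A1) and (A2) hold with $r=2$, and (SQ) holds with $s=(0,0,\frac12)$. The stationarity equations are
$$2v_1u=1,\qquad 2v_2x=\tau,\qquad v_2=2\tau v_1y.$$
Together with $h_1=h_2=0$, they give the unique efficient schedule:
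$$u=2x^3,\qquad y=x^2,\qquad 4x^6=\tau(1-x^4),\quad x>0.$$
Hence $x(\tau)\sim(\tau/4)^{1/6}$, and the bound $N=6$ is attained.

## 4. Sharpness

We now show that Definition 2.3 contains no superfluous integers. The construction uses the standard representation of powers by repeated squaring [18]. Several such blocks are joined by a convex coupling that is weak enough to preserve their leading terms.

**Theorem 4.1 (Every permitted exponent occurs).** *Let $r\ge0$ and $k\ge1$, and let $\alpha>0$ be a rational number with denominator in $\mathcal N_r$. For each of the two properties below, there is a problem* (VFCTP) *with polynomial data and at most $r$ nonaffine constraints that satisfies* (A1), (A2) *and* (SQ), *has a unique efficient schedule $\hat z$, and has that property. This schedule is properly efficient.*

1. *A component of $\hat z(\tau)$ is asymptotic to $\tau^\alpha$ as $\tau\to0+$.*
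2. *All multiplier pairs have the same $v$ a.e. This function is continuous on $(0,T]$, and $|v(\tau)|_1\sim C\tau^{-\alpha}$ as $\tau\to0+$, with $C>0$.*

*If the denominator of $\alpha$ lies in $\mathcal N_r^A$, the objectives can be chosen affine.*

*Proof.* If $r=0$, then $\alpha$ is an integer. Take $T=1$, $g_j=1$ and $f_j=1-z$. The constraints $-1\le z\le\tau^\alpha$ give (1), and the constraints $-1\le z$, $\tau^\alpha z\le0$ give (2).

Now let $r\ge1$. Choose a number (1.1) divisible by the denominator of $\alpha$, with $a\ge1$ if that denominator lies in $\mathcal N_r^A$. Since $s_l=0$ is allowed, we may assume that $L\ge1$. Put
$$d_l=2^{s_l+1}-1,\qquad D=d_1\cdots d_L.$$
The integers $b\ge1$ and $c,c_0\ge0$ will be fixed later. Let $\sigma=\tau^{b+1}$, and let $T<1$ be sufficiently small. All asymptotic statements refer to $\tau\to0+$.

**Step 1 (The pointwise program).** The variables are
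$$u_1,\dots,u_a,\qquad x_1,\dots,x_{L+1},\qquad y_{l,p}\quad(1\le l\le L,\ 1\le p\le s_l).$$
Each of them is restricted to $[-1,1]$. We write $u_0=\tau^b$ and $y_{l,0}=x_l$. The symbol $x_0$ means $u_a$ in the construction for (1), and $u_0$ in the construction for (2). Define
$$P=\sum_{l=0}^{L+1}\sigma^{2l+1}x_l^2-\sum_{l=1}^{L+1}\sigma^{2l}x_{l-1}x_l+\sum_{l=1}^{L}\frac{\sigma^{2l}}{d_l+1}\,y_{l,s_l}^2 .$$
With $\xi_l=\sigma^{l+1/2}x_l$, the first two sums become the positive definite form $\sum\xi_l^2-\sum\xi_{l-1}\xi_l$. Hence $P$ is a convex quadratic, and $0\le P=O(\sigma)$ on the box. Impose
$$y_{l,p-1}^2\le y_{l,p}\quad(1\le l\le L,\ 1\le p\le s_l),\qquad \tau^cx_{L+1}\le0. \tag{4.1}$$
If $a=0$, minimize $\psi=\tau^{c_0}P$. If $a\ge1$, minimize the affine function $\psi=-\tau^{c_0}u_a$ under the additional constraints
$$u_l^2\le u_{l-1}\quad(1\le l<a),\qquad u_a^2+P\le u_{a-1}. \tag{4.2}$$
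There are $a+\sum s_l\le r$ nonaffine constraints. For $0<\tau\le T$, a strictly feasible point is given by $u_1=\dots=u_a=\tau^b/2$, $x_1=\dots=x_L=0$, $x_{L+1}=-\frac12$ and $y_{l,p}=\frac12$ for $p\ge1$. The minimizers do not depend on $c$ or $c_0$.

**Step 2 (The variables $u_l$).** Let $a\ge1$ and consider a minimizer. By (4.2), $u_l\le\tau^{b/2^l}<1$. The strictly feasible point shows that $u_a>0$.

The last constraint in (4.2) is active at every feasible point with the optimal value of $u_a$, since otherwise $u_a$ could be increased. It follows that $u_{a-1}$ has its largest possible value, which forces $u_l=\tau^{b/2^l}$ for $l<a$. It also follows that $(x_1,\dots,x_{L+1},y)$ minimizes $P$ for the given $x_0$, subject to (4.1) and the box. As $P=O(\sigma)$, we get
$$u_a\sim\tau^{b/2^a}.$$
The last two conclusions are immediate when $a=0$. In all cases $x_0>0$, $x_0\to0$ and $\sigma=o(x_0)$.

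**Step 3 (The variables $x_l$).** Minimization over $y$ forces $y_{l,p}=x_l^{2^p}$. After this substitution, $P$ is strictly convex in $(x_1,\dots,x_{L+1})$, so the minimizer $\hat z(\tau)$ is unique. For $1\le l\le L$,
$$\sigma^{-2l}\frac{\partial P}{\partial x_l}=x_l^{d_l}-x_{l-1}+2\sigma x_l-\sigma^2x_{l+1}=x_l^{d_l}-x_{l-1}+O(\sigma).$$
Suppose that $x_{l-1}>0$, $x_{l-1}\to0$ and $\sigma=o(x_{l-1})$. Since $d_l$ is odd, the derivative is positive at $x_l=1$ and negative at $x_l=-1$. It therefore vanishes at the minimizer, and $x_l\sim x_{l-1}^{1/d_l}$. In particular, $x_l$ has the same three properties. By induction,
$$x_L\sim x_0^{1/D}. \tag{4.3}$$
Finally, $x_{L+1}$ minimizes $\sigma x^2-x_Lx$ over $x\in[-1,0]$, so $x_{L+1}=0$. None of the box constraints is active.

**Step 4 (The fractional program).** By Theorem 3.1 and transfer, $\hat z$ is given by Puiseux series on $(0,T]$ when $T$ is small. Let $\psi^*=T^{-1}\int_\Delta\psi(\tau,\hat z(\tau))\,d\tau$. Take any affine functions $g_j(z)$ that are positive on the box, and put
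$$f_j=\psi-\psi^*+w_jg_j,$$
with constants $w_j$ so large that $f_j\ge0$ on the box. Then (A1), (A2) and (SQ) hold, and the objectives are affine if $a\ge1$.

For each $j$ we have $R_j(z)\ge w_j$, with equality exactly when $z=\hat z$ a.e. Thus $\hat z$ is the only efficient schedule, and it is properly efficient. Moreover, $\lambda'\phi=\psi-\psi^*$ for every $\lambda\in\Lambda^+$.

For property (1), we have $x_0=u_a$. Taking $b=2^aD\alpha$, we obtain $x_L\sim\tau^\alpha$ from (4.3).

**Step 5 (The multipliers).** For property (2), we have $x_0=\tau^b$. Let $W$ be the coefficient of $P$ in the pointwise Lagrangian. If $a=0$, then $W=\tau^{c_0}$. If $a\ge1$, stationarity in $u_a$ gives $W=\tau^{c_0}/(2u_a)$.

Stationarity in $u_{a-1},\dots,u_1$ and in $y_{l,s_l},\dots,y_{l,1}$ successively determines the multipliers of the other nonaffine constraints. Stationarity in $x_{L+1}$ gives the multiplier of the last constraint in (4.1):
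$$v_*=\tau^{-c}\,W\sigma^{2L+2}x_L\sim C\tau^{\beta-c},\qquad \beta\equiv\frac bD-\frac b{2^a}=\frac{b\,(2^a-D)}{2^aD}\pmod 1 .$$
Hence all multipliers are unique and continuous on $(0,T]$. Each is $\tau^{c_0}$ times a Puiseux series that does not depend on $c_0$, and only $v_*$ depends on $c$.

Since $D$ is odd, $2^a-D$ is coprime to $2^aD$. We can therefore choose $b\ge1$ so that $\beta\equiv-\alpha\pmod1$. Next choose $c_0$ so large that all multipliers are bounded when $c=0$; in particular, $\beta\ge0$. Finally, put $c=\beta+\alpha$, which is a positive integer. Then $v_*\sim C\tau^{-\alpha}$, while the other multipliers remain bounded. □

Taking $\alpha=1/N$ gives the following.

**Corollary 4.1.** *Let $r\ge0$ and $k\ge1$. Both for general and for affine objectives, the exponent $1/N$ in Theorem 3.2 cannot be increased. In each of the two classes there is also a problem satisfying the hypotheses of Theorem 3.3 whose only multiplier is unbounded and belongs to $L_p$ for every $0<p<N$.*

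Two examples show that neither the degree restriction nor the analyticity in (A1) can be dropped.

**Example 4.1 (One quartic constraint).** In the preceding construction take $a=1$ and all $s_l=1$. Omit the variables $y$ and write $x_l^4$ in place of $y_{l,1}^2$. The model has affine objectives and a single nonaffine constraint, which is a convex polynomial of degree four. The same proof yields both properties with $\alpha=1/(2\cdot3^L)$, for every $L$. Thus there is no dimension-free bound for convex quartics.

**Example 4.2 (Smooth coefficients).** Let $\alpha>0$ be real, $g_j=1$, and
$$f_j=1-\tau^{-\alpha}\exp(-1/\tau)\,z,\qquad h_1=\exp(-1/\tau)\,z,\qquad h_2=-1-z.$$
All data are affine in $z$, with coefficients in $C^\infty[0,1]$. The efficient schedule is $\hat z=0$, and its multiplier is $v=(\tau^{-\alpha},0)$. Hence, for smooth data, no finite integrability exponent forces boundedness.

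## 5. Conclusion

For convex affine-quadratic models satisfying (A1) and (A2), the possible singularities are governed by the number $r$ of linearly independent constraint Hessians.

* Every efficient value is attained by a piecewise Hölder schedule with exponent $1/N$. Here $N=3^r$ in general, and $N=2\cdot3^{r-1}$ for affine objectives and $r\ge1$.
* Under (SQ), a multiplier in $L_N$ at a properly efficient solution can be replaced by a bounded one.
* Both exponents are sharp. The possible orders of blow-up of the smallest multiplier are exactly the positive rationals with denominator in $\mathcal N_r$, or in $\mathcal N_r^A$ for affine objectives.

Two questions are left open: (i) whether a dimension-free bound holds for second-order cone constraints, such as friction cones, whose defining quadratic forms are indefinite; (ii) which denominators occur when both $r$ and $n$ are prescribed.
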